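# Convergence and exact closure of the eigenmode hierarchy for noisy integrate-and-fire populations with a reflecting barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firing-rate models are often derived by expanding the population density in input-dependent eigenfunctions and keeping only the slowest modes. We justify this procedure for time-dependent input and recurrent coupling of any strength. Our neurons are integrate-and-fire neurons with smooth drift, white noise of constant intensity, a reflecting lower barrier and no absolute refractory period. Synapses are filtered, and the synaptic variables are assumed to stay bounded. We find infinitely many spectral gaps whose positions do not depend on the input, and we bound the coefficients that couple the modes. After an initial layer, truncation at the $N$-th gap reproduces the population activity on finite time intervals with error $O(N^{-3})$, and this exponent is sharp. If the populations share a gap, the hierarchy can moreover be closed exactly at finite order, and the closed equations track every such solution for all future times with exponentially decaying error. A shared gap exists for a single population, and for any finite circuit at almost all noise intensities. The closure is autonomous for constant external input and otherwise depends on the input's past. We also obtain an exact closure for one population of renewal neurons whose hazard is a geometrically convergent series in $e^{-\tau/\tau_r}$, where $\tau$ is the time since the last spike.

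## I. Introduction

Firing-rate (FR) models [1] describe a large neuronal population by a few ordinary differential equations. The exact macroscopic dynamics of spiking neurons, in contrast, is an infinite-dimensional equation for a population density. The spectral method is the standard bridge between the two [2–5]. The density is expanded in the eigenfunctions that belong to the momentary input $h(t)$. This gives the hierarchy
$$\dot a_n=\lambda_n(h)a_n+\dot h\sum_m c_{nm}(h)a_m,$$
which is then truncated. Pietras, Gallice and Schwalger [6] carried the method over to general renewal neurons. They showed that the eigenvalues solve $P_L(\lambda,h)=1$, where $P_L$ is the Laplace transform of the interspike interval (ISI) density.

The truncation has been supported mainly by simulations. It is usually motivated by a separation of time scales, but the eigenvalues move, cross and collide as the input changes. The effect of the coupling coefficients $c_{nm}$ is listed as an open question in Ref. [6]. Falorsi, Vinci and Mattia [7] recently gave a rigorous spectral and linear-response theory around constant input. They found that the coupling coefficients diverge where eigenvalues collide, and they noted that a proof of completeness of the eigenfunctions was still missing.

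Two questions therefore remain. Do the truncated models converge to the true dynamics? And can finitely many modes describe a recurrent network exactly, as two variables do for the special quadratic neurons of Ref. [8]?

We answer both for integrate-and-fire (IF) neurons with constant white noise, a reflecting barrier, filtered and bounded synaptic variables, and no absolute refractory period. The starting point is a property of the characteristic equation of Ref. [6]: far out on the negative real axis, the input changes the size of $P_L$ but, to leading order, not its sign. Intervals on which $P_L$ is negative thus give gaps that no eigenvalue can cross. Truncations at these gaps are free of singularities and converge. If the populations share a gap, a truncation of sufficiently high order becomes exact after a small correction.

In mathematical terms, the second result provides an inertial manifold [9,10]. The classical existence theorem does not apply here. The input enters through an advection term as large as the spectral gaps, and the reset feeds a boundary flux back into the interior. Advection has been removed by changes of variables for other equations [11,12], although inertial manifolds can fail to exist for systems with periodic boundary conditions [12]. In our setting the moving eigenbasis plays the role of such a change of variables. In neuroscience, inertial manifolds have been constructed for rate-based neural fields with higher-order dissipation [13].

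Section II defines the model, and Sec. III states the main results. Section IV treats specific models, including the refractory density equation of Ref. [6], and Sec. V discusses what remains open. The proofs are given in the Appendices.

## II. Time-dependent renewal model

### A. Microscopic model

We consider $M$ infinitely large populations. The membrane potential of a neuron in population $\alpha$ obeys
$$\dot v=f_\alpha(v,h)+\sqrt{2D_\alpha}\,\xi(t), \tag{1}$$
with a smooth drift $f_\alpha$, a constant $D_\alpha>0$ and independent Gaussian white noise $\xi$. The potential is reflected at a finite barrier $V_0$. On reaching the threshold $V_{\rm th}$ it is immediately reset to $V_{\rm r}\in[V_0,V_{\rm th})$. These three voltages may depend on $\alpha$.

The vector $h\in\mathbb R^d$ collects the synaptic and other shared variables. It is driven by the population activities $A=(A_1,\dots,A_M)$:
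$$\dot h=G(t,h,A). \tag{2}$$
The usual example is $\tau_h\dot h=-h+I(t)+JA$. We assume that $G$ is measurable in $t\in\mathbb R$. On bounded sets of $(h,A)$ it is bounded and Lipschitz, uniformly in $t$. Neither the coupling nor the input has to be weak or slow.

### B. Macroscopic dynamics: Fokker-Planck equation

We drop the index $\alpha$ where possible and set $x=(v-V_0)/\sqrt D$. The barrier is then at $0$, the reset at $r\ge0$ and the threshold at $\ell>r$. With $b=f/\sqrt D$, the density satisfies
$$\partial_tp=\partial_x^2p-\partial_x[b(x,h)p]+A\,\delta(x-r)\equiv L(h)p, \tag{3}$$
where $p(\ell,t)=0$, $A=-\partial_xp(\ell,t)$, and no flux crosses the barrier.

Write $\langle f,p\rangle=\int_0^\ell fp\,dx$. By a solution we mean that $p(\cdot,t)$ is a probability density, continuous in $t$ with values in $H^1$, that $A$ is continuous, and that
$$\frac{d}{dt}\langle f,p\rangle=\langle f',bp-\partial_xp\rangle+A\,[f(r)-f(\ell)] \tag{4}$$
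for all test functions $f\in H^1$. The operator $L$ is the adjoint in $L^2$ of $L^+f=f''+bf'$. The domain of $L^+$ consists of the $f\in H^2$ with $f'(0)=0$ and $f(\ell)=f(r)$, and does not depend on $h$.

We fix a compact set $H_0\subset\mathbb R^d$ and call a solution *admissible* if $h(t)\in H_0$ throughout. Let $H$ be a closed ball containing all points within distance one of $H_0$. The positive constants $C$ and $c$ may change from line to line and depend only on the model and on $H$.

## III. Spectral decomposition for time-dependent input

### A. Eigenvalues and coupling coefficients

Let $\psi_\lambda$ solve $\psi''+b\psi'=\lambda\psi$ with $\psi(0)=1$ and $\psi'(0)=0$. Then $P_L=\psi_\lambda(r)/\psi_\lambda(\ell)$, and the eigenvalues of $L(h)$ are the zeros of
$$E(\lambda,h)=\psi_\lambda(\ell)-\psi_\lambda(r)=\psi_\lambda(\ell)\,[1-P_L(\lambda,h)]. \tag{5}$$
For large real $k$ away from the poles,
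$$P_L(-k^2,h)=K(h)\frac{\cos kr}{\cos k\ell}+O(k^{-1}),\qquad K(h)=\exp\Big(\frac12\int_r^\ell b\,dx\Big). \tag{6}$$
The drift enters the leading term only through the positive factor $K$. We therefore look for gaps at values $\kappa$ with
$$\cos(\kappa\ell)\cos(\kappa r)<0. \tag{7}$$

**Theorem 1 (gaps and couplings).** *For each population of Sec. II there are $\delta>0$ and positive solutions $\kappa_1<\kappa_2<\dots$ of Eq. (7), with $1\le\kappa_{j+1}-\kappa_j\le C$, such that the following holds for all $h\in H$.*

*(i) The strips $|\mathrm{Re}\,\lambda+\kappa_j^2|<\delta\kappa_j$ contain no eigenvalue. They divide the spectrum into groups, with group $j$ directly to the right of strip $j$. The spectral projection $\Pi_j(h)$ of group $j$ has a rank $n_j\le C$ that does not depend on $h$. If $p\in L^2$ and $\Pi_jp=0$ for all $j$, then $p=0$.*

*(ii) There are bases $U_j(h):\mathbb R^{n_j}\to\operatorname{Ran}\Pi_j(h)$ and dual bases $V_j=U_j^{-1}\Pi_j$, smooth in $h$ and bounded uniformly in $j$, such that*
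$$\Lambda_j=V_jLU_j,\qquad F_j=-\partial_xU_j\big|_{x=\ell},\qquad c_{jm}=(\partial_hV_j)U_m \tag{8}$$
*satisfy*
$$|\Lambda_j+\kappa_j^2|+|F_j|\le Cj,\qquad |c_{jm}|\le\frac{C\,j}{(j+m)(1+|j-m|)^2}. \tag{9}$$
*Their first derivatives in $h$ obey the same bounds. For $j\ge2$, in the sense of quadratic forms,*
$$-\kappa_j^2+cj\ \le\ \Lambda_j\ \le\ -\kappa_{j-1}^2-cj. \tag{10}$$

Eigenvalues can collide only within a group. The divergences found in Ref. [7] therefore disappear in the bases $U_j$. Equation (9) also confirms, for this model class, the hierarchy of couplings anticipated in Ref. [6]: group $m$ acts on a fixed slow group with strength $O(m^{-3})$.

### B. Low-dimensional firing-rate model

In terms of the amplitudes $a_j=V_j(h)p$, the hierarchy consists of Eq. (2) and, for each population,
$$\dot a_j=\Lambda_j(h)a_j+\dot h\cdot\sum_mc_{jm}(h)a_m,\qquad A=\sum_jF_j(h)a_j,\qquad p=\sum_jU_j(h)a_j. \tag{11}$$
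The *truncated model of order $N$* is obtained by setting $a_j=0$ for $j>N$. It has at most $d+CN$ variables and does not depend on the choice of basis within the groups. Wherever the eigenvalues are simple, it is the usual spectral FR model with all coupling terms among the retained modes.

**Theorem 2 (convergence).** *Let $T>0$. Every admissible solution on $[-1,T]$ satisfies Eq. (11) on $[0,T]$, with $|a_j|\le Cj^{-4}$. Start the truncated model from the true values $h(0),a_1(0),\dots,a_N(0)$. For all sufficiently large $N$ its solution $(\tilde h,\tilde A,\tilde p)$ exists on $[0,T]$, and there*
$$|A-\tilde A|+|h-\tilde h|+\sup_x|p-\tilde p|\le C_TN^{-3}. \tag{12}$$
*In general, the exponent $3$ cannot be improved.*

The interval $[-1,0]$ only removes the initial layer. A stationary initial density is covered by taking $G=0$ for $t<0$.

### C. Exact closure at finite order

Equation (12) gives no control as $T\to\infty$. For long times we express the fast amplitudes through the slow ones instead of setting them to zero. This requires all populations to be cut at the same decay rate.

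**Condition (G).** There is one $\kappa>0$ for which Eq. (7) holds in every population.

This condition is automatic for $M=1$ and generic for every $M$ (Sec. IV B). Under (G), the sequence $\kappa_j$ can be chosen the same in all populations, and we merge their $j$-th amplitudes into one vector $a_j$. We write $X=(h,a_1,\dots,a_N)$ and use, for the full state and its parts, the norm
$$\|(h,a)\|=\max\big\{|h|,\ \sup_jj^{5/2}|a_j|\big\}. \tag{13}$$

**Theorem 3 (exact closure).** *Suppose that the model of Sec. II satisfies (G). For every sufficiently large $N$ there is a map $\Phi=(\Phi_j)_{j>N}$ with*
$$|\Phi_j(t,X)|\le Cj^{-4},\qquad \|\Phi(t,X)-\Phi(t,X')\|\le CN^{-1/2}\|X-X'\|. \tag{14}$$
*Inserting $a_j=\Phi_j(t,X)$ for $j>N$ into Eqs. (2) and (11) gives a closed system of ordinary differential equations for $X$, with the following properties.*

*(i) For every admissible solution on $[-1,\infty)$ there is a solution of the closed system such that*
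$$|A-\tilde A|+|h-\tilde h|+\sup_x|p-\tilde p|\le e^{-\kappa_N^2t}\qquad\text{for all }t\ge0. \tag{15}$$

*(ii) Every admissible solution defined for all $t\in\mathbb R$ solves the closed system exactly.*

*(iii) The map $\Phi(t,\cdot)$ depends only on the values of $G$ at times up to $t$. If $G$ does not depend on time, neither does $\Phi$.*

For constant external input, part (ii) places all admissible stationary states, oscillations and chaotic trajectories inside one finite-dimensional FR model with unique solutions. Part (i) shows that the same model follows the transients. Its error decays even when nearby trajectories of the network separate exponentially.

## IV. Results for specific neuron models

### A. Perfect integrate-and-fire model

Take $b=h$, $\ell=1$ and $r=0$, which is the neuron of Ref. [3]. The gaps can be placed at $\kappa=(2m+1)\pi$ for all large $m$. At $h=0$ we have $E(-k^2)=\cos k-1$, with a simple zero at $\lambda=0$ and double zeros at $-(2\pi n)^2$. The gap thus retains $2m+1$ eigenvalues, namely the stationary mode and $m$ pairs. Theorems 2 and 3 therefore apply to the approximation of order $m$, in the terminology of Ref. [6], for every large $m$.

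For an uncoupled population with the ramp input $h(t)=t-1$, Appendix B gives the truncation error at $t=1$:
$$A(1)-\tilde A(1)=-\frac{A(1)+3p(0,1)+o(1)}{12\pi^4m^3}. \tag{16}$$
Since $A(1)>0$ by Hopf's lemma, this proves the last claim of Theorem 2.

### B. Circuits of several populations

For one population, any $\kappa$ slightly above $\pi/(2\ell)$ satisfies Eq. (7). The same choice with the smallest $\ell_\alpha$ proves (G) whenever $\max r_\alpha<\min\ell_\alpha$ and $\max\ell_\alpha<3\min\ell_\alpha$.

More generally, fix all voltages. Suppose that an integer relation $\sum_\alpha(m_\alpha\ell_\alpha+n_\alpha r_\alpha)=0$ can hold only if every bracket vanishes. By Kronecker's approximation theorem, one $\kappa$ then approximates, modulo $2\pi$, the phases $\kappa^{(\alpha)}\ell_\alpha$ and $\kappa^{(\alpha)}r_\alpha$ of separately chosen solutions $\kappa^{(\alpha)}$ of Eq. (7). Hence (G) holds. The excluded vectors $(D_\alpha^{-1/2})$ lie in countably many hyperplanes, and (G) is an open condition. It therefore holds on an open set of noise intensities of full measure, whatever the drifts and the connectivity.

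Admissibility is automatic for saturating synapses, $\dot h_\beta=-h_\beta/\tau_\beta+(1-h_\beta)A_\beta$, which leave $H_0=[0,1]^M$ invariant. Under (G), Theorem 3 then covers all solutions with $h$ in this range, for arbitrary excitatory and inhibitory weights.

### C. Renewal neurons with exponential recovery

The argument behind Theorem 3 also applies to the refractory density equation [6,14] for the time $\tau$ since the last spike,
$$\partial_tp+\partial_\tau p=-\rho(\tau,h)p,\qquad p(0,t)=A=\int_0^\infty\rho\,p\,d\tau, \tag{17}$$
coupled to Eq. (2). We assume that the hazard $\rho\ge0$ has the form
$$\rho(\tau,h)=\sum_{j\ge0}\rho_j(h)e^{-j\tau/\tau_r},\qquad \Sigma=\sum_jq^j\bar\rho_j<\infty\quad\text{for some }q>1. \tag{18}$$
Here $\bar\rho_j$ is the sum of the supremum norm and the Lipschitz constant of $\rho_j$ on $H$. An example is the spike-response hazard $\nu(h)\exp(-\beta e^{-\tau/\tau_r})$ with Lipschitz $\nu$. The convenient variables are now the moments $m_k=\int e^{-k\tau/\tau_r}p\,d\tau$.

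**Theorem 4.** *Consider one population obeying Eqs. (2), (17) and (18). For every sufficiently large $N$ there are differential equations for $X=(h,m_1,\dots,m_N)$ and an output $\tilde A(t,X)$, both Lipschitz in $X$, with properties (ii) and (iii) of Theorem 3. Every admissible solution on $[0,\infty)$ is tracked by one of their solutions, with*
$$|A-\tilde A|+|h-\tilde h|\le C_Ne^{-(N+1/2)t/\tau_r}.$$
*For $\rho=\nu(h)(1-e^{-\tau/\tau_r})$ and $\tau_h\dot h=-h+I+JA$, the value $N=3$ suffices whenever $\tau_r\sup\nu\le\frac12$, $\tau_h\ge4\tau_r$ and $|J|\operatorname{Lip}\nu\le4$.*

For instance, four variables are enough if $\tau_r=5$ ms, $\tau_h=20$ ms, $\nu\le100$ Hz and the loop gain $|J|\operatorname{Lip}\nu$ is at most four.

## V. Discussion

For the IF neurons of Sec. II, the spectral method does not rest on a separation of time scales. The ratio of neighboring decay rates tends to one. What matters is that the gaps stay in place when the input changes, and that their widths grow while the couplings remain bounded. This also gives a practical rule: the hierarchy should be cut where Eq. (7) holds, and eigenvalues of the same group should be kept together.

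### A. Extensions

Several extensions proposed in Ref. [6] are already contained in Eq. (2). Mean adaptation currents and mean synaptic depression variables can be included as components of $h$, provided that they stay bounded. Heterogeneity with finitely many cell types corresponds to a larger $M$. An input generated by a finite-dimensional system, such as a sinusoidal drive, can also be made part of $h$, and the exact closure then remains autonomous.

### B. Open questions

First, Theorem 3 gives no explicit order, and $\Phi$ is defined by a limit rather than a formula. We have not shown that one pair of modes suffices, nor that every solution of the closed system represents a probability density. Second, our proofs do not cover a barrier at $-\infty$, input-dependent noise, transmission delays or an absolute refractory period. Third, (G) can fail, for example when $r_\alpha=0$ and $(\ell_1,\ell_2,\ell_3)=(1,2,3)$. Theorem 2 still holds for such circuits, but we do not know whether Theorem 3 does.

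## Appendix A: Proof of Theorem 1

Grouping eigenvalues by contours is a classical device for non-self-adjoint boundary value problems [15]. Here the contours must not depend on $h$, and derivatives in $h$ must be controlled.

### 1. Resolvent

For $0\le y\le\ell$, let $\sigma_y$ solve $\sigma''-(b\sigma)'=\lambda\sigma$ on $[0,y]$ with $\sigma(y)=0$ and $\sigma'(y)=-1$, and extend it by zero. Put $\phi_\lambda=\sigma_\ell-\sigma_r$. Integration by parts gives, for every $f\in H^2$,
$$\langle\phi_\lambda,f''+bf'-\lambda f\rangle=f(\ell)-f(r)-E(\lambda)f(0)-\phi_\lambda(0)f'(0). \tag{A1}$$
The coefficient of $f(0)$ is identified by inserting $f=\psi_\lambda$.

To solve $(\lambda-L^+)f=g$, take the solution with zero Cauchy data at $0$, which is entire in $\lambda$, and add a multiple of $\psi_\lambda$. By Eq. (A1) the multiple is $\langle\phi_\lambda,g\rangle/E$. Taking adjoints, we recover the representation of Ref. [7],
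$$(\lambda-L)^{-1}p=\phi_\lambda\frac{\langle\psi_\lambda,p\rangle}{E(\lambda)}+\text{entire function}. \tag{A2}$$

Write $\lambda=-k^2$, $k=\xi+i\eta$ and $B(x)=\frac12\int_0^xb$. The function $z=e^B\psi_\lambda$ solves
$$z(x)=\cos kx+\frac{b(0)}{2k}\sin kx+\frac1k\int_0^x\sin k(x-s)\Big(\frac{b'}2+\frac{b^2}4\Big)z\,ds,$$
and $e^{-B}\sigma_y$ solves the analogous equation started at $y$. For $|k|\ge1$, Gronwall's inequality gives $z=\cos kx+O(e^{|\eta|x}/|k|)$. This proves Eq. (6), as well as
$$e^{B(\ell)}E=\cos k\ell-K\cos kr+O(e^{|\eta|\ell}/|k|). \tag{A3}$$
In any strip $|\eta|\le\eta_0$, the same equations give
$$|\partial_x^n\psi_\lambda|\le C(1+|k|)^n,\qquad|\partial_x^n\phi_\lambda|\le C(1+|k|)^{n-1} \tag{A4}$$
for $n\le2$ and $x\ne r$. The oscillatory kernels do not depend on $h$, so Eq. (A4) also holds for derivatives in $h$.

### 2. Gaps and completeness

The function $\xi\mapsto\cos\xi\ell\cos\xi r$ is almost periodic and is negative just above $\pi/(2\ell)$. For some $\epsilon>0$, it is therefore at most $-2\epsilon$ somewhere in every sufficiently long interval. Choose any sequence $\kappa_j$ of such points with spacings between $1$ and $C$. Choose $\delta<\frac12$ such that the function is at most $-\epsilon$ within distance $\delta$ of them. Under (G), apply this argument to the maximum over all populations.

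If $|\xi-\kappa_j|\le\delta$, the two terms of
$$\mathrm{Re}(\cos k\ell-K\cos kr)=\cos\xi\ell\cosh\eta\ell-K\cos\xi r\cosh\eta r$$
reinforce each other, so the modulus is at least $\epsilon\cosh\eta\ell$. If $|\eta|\ge\eta_0$ with $\eta_0$ large, the term $\cos k\ell$ dominates Eq. (A3). After discarding finitely many $\kappa_j$, we obtain
$$|E|\ge c\,e^{|\eta|\ell}\qquad\text{if }|\eta|\ge\eta_0\text{ or }\big||\xi|-\kappa_j\big|\le\delta. \tag{A5}$$
We also require $\kappa_1\ge\max\{1,2\eta_0,\eta_0^2/\delta\}$. Since $\mathrm{Re}\,\lambda=\eta^2-\xi^2$, the strips in part (i) are then free of eigenvalues.

Suppose that all $\Pi_jp$ vanish. By Eq. (A2), $\langle\psi_\lambda,p\rangle/E$ is entire. By Eq. (A5), it is uniformly bounded on the boundaries of the squares $|\xi|,|\eta|\le\kappa_j$, and it tends to zero as $\lambda\to+\infty$. Hence it vanishes identically. The $\psi_\lambda$ include the complete Sturm-Liouville system with $\psi(\ell)=0$, so $p=0$.

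### 3. Projections and bases

Let $\Gamma_j$ be the positively oriented boundary of the image of the rectangle $\kappa_{j-1}\le\xi\le\kappa_j$, $|\eta|\le\eta_0$ under $k\mapsto-k^2$, with $\kappa_0=0$. It has length $O(j)$. On it, $\lambda=-\kappa_j^2+O(j)$ and $|E|\ge c$. By Eq. (A2),
$$\Pi_jp=\frac1{2\pi i}\oint_{\Gamma_j}\phi_\lambda\langle\psi_\lambda,p\rangle\frac{d\lambda}{E(\lambda)}. \tag{A6}$$
By Eq. (A4), the integral kernel of $\Pi_j$ and its $h$-derivatives are bounded uniformly in $j$. Each $x$-derivative, or a factor $L+\kappa_j^2$, costs a factor $O(j)$. The rank equals the trace, so it is bounded. It is constant in $h$ by continuity.

Choose a real orthonormal basis of $\operatorname{Ran}\Pi_j$ at the center $h_0$ of $H$. Transport it along rays by Kato's equation $\partial_sU=[\partial_s\Pi_j,\Pi_j]U$ [16]. Then $U_j$, $V_j$ and their $h$-derivatives are uniformly bounded. This proves the bounds on $\Lambda_j$ and $F_j$, and those on $c_{jm}$ for $|j-m|\le1$.

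To obtain Eq. (10), let $j\ge2$ and put
$$\omega_-=-\kappa_j^2+\tfrac12\delta\kappa_j,\qquad\omega_+=-\kappa_{j-1}^2-\tfrac12\delta\kappa_{j-1}.$$
The matrices $M_\pm=\pm(\Lambda_j-\omega_\pm)/j$ lie in a compact set of stable matrices. The forms $Q_\pm(a)=\int_0^\infty|e^{sM_\pm}a|^2ds$ are therefore uniformly equivalent to $|a|^2$ and uniformly smooth in $h$. Along $\dot a=\Lambda_ja$ at fixed $h$,
$$\dot Q_\pm=2\omega_\pm Q_\pm\mp j|a|^2.$$
Hence $Q=Q_++Q_-$ satisfies $2\omega_-Q\le\dot Q\le2\omega_+Q$. Replacing $U_j$ by $U_jQ^{-1/2}$ gives Eq. (10) and preserves the other bounds.

### 4. Coupling coefficients

Let $|j-m|\ge2$, $\mu\in\Gamma_j$ and $\lambda\in\Gamma_m$, so that $|\mu-\lambda|\ge c|j^2-m^2|$. For smooth $g$, the differential expression $L^+$ satisfies
$$(L^+-\mu)(g\psi_\mu)=O(j),\qquad(L^+-\mu)(g\psi_\mu')=2\mu g'\psi_\mu+O(j).$$
Insert $f=g\psi_\mu$ and then $f=g\psi_\mu'$ into Eq. (A1). The boundary terms are $O(1)$ and $O(j+j^2/m)$, respectively. Since $\phi_\lambda=O(1/m)$, we find in turn
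$$|\langle\phi_\lambda,g\psi_\mu\rangle|\le C\frac{1+j/m}{|j^2-m^2|},\qquad|\langle\phi_\lambda,g\psi_\mu'\rangle|\le Cj\frac{1+j/m}{|j^2-m^2|}. \tag{A7}$$
The second estimate uses the first, with $g'$ in place of $g$.

Let $P_j$ be the adjoint of $\Pi_j$, and set $Z=P_m(\partial_hP_j)P_j$. Differentiating $L^+P_j=P_jL^+$ gives
$$ZL^+-L^+Z=P_m(\partial_hb)\partial_xP_j.$$
The two groups are disjoint, so this equation has the unique solution
$$Z=\frac1{(2\pi i)^2}\oint_{\Gamma_m}\oint_{\Gamma_j}\frac{\psi_\lambda\,\langle\phi_\lambda,(\partial_hb)\psi_\mu'\rangle\,\langle\phi_\mu,\cdot\,\rangle}{(\mu-\lambda)E(\lambda)E(\mu)}\,d\mu\,d\lambda.$$
Equations (A4) and (A7) yield $\|Z\|\le Cj(j+m)/(j^2-m^2)^2$. Since $V_j=V_j\Pi_j$, we have $c_{jm}=V_jZ^+U_m$, which proves Eq. (9). The contours are fixed, so these identities can be differentiated in $h$ with the same estimates. ∎

## Appendix B: Proof of Theorem 2

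### 1. Size of the amplitudes

Between reset and threshold, Eq. (3) is a homogeneous parabolic equation with bounded coefficients, and $\|p\|_{L^1}=1$. Local boundary regularity gives $A\le C$ for $t\ge-\frac34$, whatever the size of $\dot h$. To see this, let $\chi$ be a smooth cutoff that vanishes near $r$ and equals one near $\ell$. Then $\chi p$ solves the Dirichlet heat equation on $(r,\ell)$ with source
$$(b\chi'+\chi'')p-\partial_x[(b\chi+2\chi')p].$$
Duhamel's formula gains almost two derivatives. Three nested cutoffs therefore improve the bound from $L^1$ to $L^2$, to $H^{3/4}$, and to $H^{5/3}\subset C^1$. By Eq. (2), also $|\dot h|\le C$.

Equation (4) gives
$$\dot a_j=\Lambda_ja_j+\dot h\cdot(\partial_hV_j)p.$$
Both $a_j$ and $(\partial_hV_j)p$ are uniformly bounded, and $\Lambda_j\le C-cj^2$. Thus $|a_j|\le Cj^{-2}$ for $t\ge-\frac23$. The series $\sum U_ja_j$ then converges uniformly, and it equals $p$ by Theorem 1(i). Consequently $(\partial_hV_j)p=\sum_mc_{jm}a_m$. By Eq. (9),
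$$\sum_m|c_{jm}|\le C,\qquad\sum_m|c_{jm}|\,m^{-2}\le Cj^{-2}. \tag{B1}$$
Repeating the estimate with this improved source gives a constant $R$, the same for all admissible solutions, with
$$|a_j(t)|\le Rj^{-4}\qquad(t\ge-\tfrac12). \tag{B2}$$
The series may now be differentiated twice on either side of $r$. This proves Eq. (11) and shows that $\partial_xp$ has uniformly bounded supremum and total variation.

### 2. Activity carried by the discarded modes

Equation (B2) alone would give an error $O(N^{-2})$. We claim that
$$\Big|\sum_{j>N}F_ja_j\Big|\le CN^{-3}\qquad(t\ge0). \tag{B3}$$
Fix $t$, evaluate all spectral quantities at $h(t)$, and put $w(s)=[b(\cdot,h(s))-b(\cdot,h(t))]\,p(s)$. By Eq. (4),
$$\frac d{ds}\langle\psi_\lambda,p\rangle=\lambda\langle\psi_\lambda,p\rangle-A(s)E(\lambda)+\langle\psi_\lambda',w(s)\rangle.$$
Solve this equation from $t-\frac12$ to $t$, divide by $E$, and integrate over $\Gamma_j$. The term containing $A$ is entire and drops out. Since $-\phi_\lambda'(\ell)=1$,
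$$F_ja_j(t)=O(je^{-cj^2})+\int_0^{1/2}\frac{d\tau}{2\pi i}\oint_{\Gamma_j}\frac{e^{\lambda\tau}}{E(\lambda)}\langle\psi_\lambda',w(t-\tau)\rangle\,d\lambda. \tag{B4}$$

We split $\langle\psi_\lambda',w\rangle=-w|_{x=0}-\langle\psi_\lambda,\partial_xw\rangle$. The primitive of $\psi_\lambda=\lambda^{-1}(\psi_\lambda''+b\psi_\lambda')$ is $O(1/j)$, and $\partial_xw$ has supremum and variation $O(\tau)$. The second part is therefore $O(\tau/j)$ and contributes $O(j^{-4})$ to Eq. (B4).

The first part is $O(\tau)$ and does not depend on $\lambda$. Summing over $j>N$ joins the contours into the boundary of a half-strip in the $k$-plane. By Eq. (A5), its horizontal sides can be turned into the rays $k=\kappa_N+s\pm i(\eta_0+s/2)$, $s\ge0$. On the new contour $\mathrm{Re}\,\lambda\le-\frac34\kappa_N^2$, and on the rays $|E|^{-1}\le Ce^{-s\ell/2}$. Hence
$$\Big|\sum_{j>N}\oint_{\Gamma_j}\frac{e^{\lambda\tau}}{E}\,d\lambda\Big|\le CNe^{-cN^2\tau}.$$
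Multiplying by $\tau$ and integrating gives $O(N^{-3})$, which proves Eq. (B3).

### 3. Error of the retained modes

Let $e=(\Delta h,\Delta a_1,\dots,\Delta a_N)$ be the difference between the truncated and the true solution. As long as $\|e\|\le1$, we have $\tilde h\in H$. Equations (9) and (B3) then give
$$|\Delta A|+|\Delta\dot h|\le C(\|e\|+N^{-3}).$$
By Eqs. (B1) and (B2),
$$\Delta\dot a_j=\Lambda_j(\tilde h)\Delta a_j+O\big(j^{-2}(\|e\|+N^{-3})\big)+O(N^{-4}),$$
where the last term comes from the omitted couplings. Since $j\le N$, that term contributes $O(N^{-7/2})$ to $\|e\|$. Using $j^{1/2}e^{-cj^2\tau}\le C\tau^{-1/4}$ for the other terms, we get
$$\|e(t)\|\le C_TN^{-3}+C_T\int_0^t(t-s)^{-1/4}\|e(s)\|\,ds.$$
The singular Gronwall inequality [17] gives $\|e\|\le C_TN^{-3}$. For large $N$, the condition $\|e\|\le1$ thus persists up to time $T$. Together with Eqs. (B2) and (B3), this proves Eq. (12).

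### 4. Derivation of Eq. (16)

For a prescribed input, $\Delta h=0$, and the last argument gives $\|e\|=O(N^{-7/2})$. It remains to evaluate Eq. (B4) at $t=1$. There $\psi_\lambda=\cos kx$, $E=\cos k-1$ and $w=-\tau p$, and
$$\langle\psi_\lambda',p\rangle=-p|_{x=0}+A\frac{\sin k}k+\frac1k\langle\sin kx,\partial_x^2p\rangle.$$
By Eq. (B2), $\partial_x^2p$ ranges over a compact subset of $C[0,1]$. The last term is thus uniformly $o(1/k)$. By continuity and the bounds of Sec. B 2, we may replace $p|_{x=0}$ and $A$ by their values at $t=1$, and extend the $\tau$-integral to infinity, at a cost $o(m^{-3})$.

The $\tau$-integral then gives the factor $-\lambda^{-2}$. At $k=2\pi n$, the residues in $\lambda$ of $1/(\lambda^2E)$ and $\sin k/(k\lambda^2E)$ are $-12k^{-4}$ and $4k^{-4}$. Therefore
$$A(1)-\tilde A(1)=-[4A(1)+12p(0,1)]\sum_{n>m}(2\pi n)^{-4}+o(m^{-3}),$$
which is Eq. (16). ∎

## Appendix C: Proof of Theorem 3

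We use the invariant-cone approach to inertial manifolds [10,18], in a componentwise form. Write $\gamma=\kappa_N^2$ and $u=(X,Y)$, with $Y=(a_j)_{j>N}$. No constant depends on $N$.

### 1. A modified system

Let $\bar h$ be the nearest point to $h$ in $H$, and $\bar a_j$ the nearest point to $a_j$ in the ball of radius $2Rj^{-4}$. Choose a smooth, compactly supported $\theta:[0,\infty)\to[0,1]$ with $\theta=1$ on $[0,2R]$ and $|s\theta'(s)|\le\varepsilon$. A slow decrease in $\log s$ achieves this for any $\varepsilon>0$. Consider
$$\begin{aligned}\dot h&=G\Big(t,\bar h,\sum_jF_j(\bar h)\bar a_j\Big),\\ \dot a_j&=\Lambda_j(h_0)a_j+\theta(j^4|a_j|)\,[\Lambda_j(\bar h)-\Lambda_j(h_0)]a_j+\dot h\cdot\sum_mc_{jm}(\bar h)\bar a_m.\end{aligned} \tag{C1}$$
By Eq. (B2), admissible solutions solve this system for $t\ge-\frac12$.

The nonlinear terms in row $j$ are bounded by $Cj^{-2}$. After multiplication by $j^{5/2}$, their Lipschitz constant in the norm (13) is $O(j)$. Moreover, $j|e^{\tau\Lambda_j(h_0)}|\le C\tau^{-1/2}e^{C\tau}$. Picard iteration therefore gives unique global forward solutions that depend continuously on their initial values. For some $R'\ge2R$ and all large $N$, the box
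$$\mathcal B=\{Y:|a_j|\le R'j^{-4}\text{ for all }j>N\}$$
is forward invariant. Its diameter is at most $2R'N^{-3/2}$.

### 2. Comparison of two solutions

The Jacobian in $a_j$ of the first two terms of row $j$ is a convex combination of $\Lambda_j(h_0)$ and $\Lambda_j(\bar h)$, up to an error $O(\varepsilon j)$. These terms have Lipschitz constant $O(j^{-3})$ in $h$. Fix $\varepsilon$ small. By Eqs. (9), (10) and (B1), the difference of two solutions obeys
$$\Delta\dot a_j=M_j(t)\Delta a_j+O(j^{-2}\|\Delta u\|),\qquad|\Delta\dot h|\le C\|\Delta u\|.$$
For large $N$ and $g_j=c(j+N)$, the matrices satisfy $M_j+\gamma\le-g_j$ if $j>N$, and $M_j+\gamma\ge g_j$ if $j\le N$.

On an interval $[t_0,t_1]$, put
$$w_0=e^{\gamma t}|\Delta h|,\qquad w_j=e^{\gamma t}j^{5/2}|\Delta a_j|,\qquad S=\sup_{j,t}w_j(t),$$
and $g_0=\gamma$. Since $j^{1/2}\le(j+N)N^{-1/2}$, we obtain with $\vartheta=CN^{-1/2}<1$ that, almost everywhere,
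$$\dot w_j\le-g_j(w_j-\vartheta S)\quad(j>N),\qquad\dot w_j\ge g_j(w_j-\vartheta S)\quad(j\le N). \tag{C2}$$
Integrate the first inequality forward and the second backward. A fast component is then at most $\max\{w_j(t_0),\vartheta S\}$, and a slow one at most $\max\{w_j(t_1),\vartheta S\}$. Because $\vartheta<1$,
$$\sup_{[t_0,t_1]}e^{\gamma t}\|\Delta u(t)\|\le\max\big\{e^{\gamma t_0}\|\Delta Y(t_0)\|,\ e^{\gamma t_1}\|\Delta X(t_1)\|\big\}. \tag{C3}$$

### 3. Construction of $\Phi$

Fix $t_1$ and $X_1$. For $t_0<t_1$ and $Y(t_0)=0$, the map $X(t_0)\mapsto X(t_1)$ is continuous and stays a bounded distance from an invertible linear map. By Brouwer's theorem it is onto, so some solution reaches $X_1$.

By Eq. (C3), these solutions converge locally uniformly as $t_0\to-\infty$. The limit is a solution on $(-\infty,t_1]$ with $Y\in\mathcal B$ and $X(t_1)=X_1$. It is the only such solution, again by Eq. (C3). Define $\Phi(t_1,X_1)=Y(t_1)$.

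For two such solutions, letting $t_0\to-\infty$ gives $S\le e^{\gamma t_1}\|\Delta X_1\|$ and $w_j(t_1)\le\vartheta S$ for $j>N$. This proves Eq. (14). Uniqueness implies that the graph of $\Phi$ is invariant under Eq. (C1), and it also gives part (iii). An admissible solution on $\mathbb R$ satisfies Eq. (B2) at all times. It therefore lies on the graph, which proves part (ii).

### 4. Tracking

Let $u$ be admissible on $[-1,\infty)$. For each $T>0$, let $u^T$ be the solution on the graph with $X^T(T)=X(T)$. By Eq. (C3),
$$\|u(t)-u^T(t)\|\le2R'N^{-3/2}e^{-\gamma(t+1/2)}\qquad(-\tfrac12\le t\le T). \tag{C4}$$
The vectors $X^T(-\frac12)$ are bounded. Along a subsequence, $u^T$ thus converges to a solution $\tilde u$ on the graph that satisfies Eq. (C4) for all $t\ge-\frac12$.

It remains to check that the modifications in Eq. (C1) are inactive along $\tilde u$ for $t\ge0$. For $j\le N$, Eq. (C4) gives $|\Delta a_j|\le2R'e^{-\gamma/2}j^{-4}$. For $j>N$, the bound $M_j\le-cj^2$ gives
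$$|\Delta a_j|\le C\big(e^{-cN^2}+N^{-3/2}\big)j^{-4}.$$
For large $N$, both are at most $Rj^{-4}$, and $|\Delta h|\le1$. Thus $\tilde u$ solves the unmodified closed system. Finally, $|\Delta A|+\sup_x|\Delta p|\le C\|\Delta u\|$, so Eq. (C4) implies Eq. (15). ∎

## Appendix D: Proof of Theorem 4

Set $\tau_r=1$, $\nu=\rho_0\ge0$, $\nu_+=\max_H\nu$ and $\gamma=N+\frac12$. The moments satisfy $0\le m_k\le m_0=1$ and, for $k\ge1$,
$$\dot m_k=-(k+\nu)m_k+f_k,\qquad f_k=A-\sum_{j\ge1}\rho_jm_{k+j},\qquad A=\sum_{j\ge0}\rho_jm_j.$$
The input shifts all decay rates by the same amount $\nu(h)$. We absorb this shift into the exponential weight, as in the spatial averaging method of Ref. [18].

Let $\bar m_k$ be the nearest point to $m_k$ in $[0,1]$, and evaluate $\nu$, $A$, $f_k$ and $G$ at the barred variables. Replace the term $-(k+\nu)m_k$ by
$$-(k+\nu)\bar m_k\quad(k\le N),\qquad-(k+\nu_+)m_k+(\nu_+-\nu)\bar m_k\quad(k>N).$$
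Admissible solutions are unaffected. The nonlinear terms are now bounded and Lipschitz in the supremum norm. The system is therefore well posed, and a sufficiently large box $\sup_{k>N}|m_k|\le C$ is forward invariant.

For two solutions, $\Delta\dot m_k=-d_k(t)\Delta m_k+\epsilon_k$. Here $d_k\le k+\nu$ for $k\le N$ and $d_k\ge k+\nu$ for $k>N$, with $\nu$ evaluated along the first solution. The remainder satisfies
$$|\epsilon_k|\le\sum_{j\ge1}\bar\rho_j\big(|\Delta m_j|+|\Delta m_{k+j}|\big)+2\Sigma|\Delta h|.$$

We use the norm $\max\{|\Delta h|/W_0,\ \sup_k|\Delta m_k|/W_k\}$, with $W_0=1$ and $W_k=q^k\varepsilon^{n(k)}$. Here $\varepsilon=1/(1+8\Sigma)$, and $n(k)$ counts the integers $i<k$ with $|i-\gamma|\le4\Sigma$. Treating the cases $|k-\gamma|\le4\Sigma$ and $|k-\gamma|>4\Sigma$ separately gives
$$\sum_{j\ge1}\bar\rho_jW_{k+j}\le\tfrac14|k-\gamma|W_k.$$
The other terms in $\epsilon_k$ are at most $3\Sigma\|\Delta u\|$. Since $n(k)\le8\Sigma+1$, we have $\inf_k|k-\gamma|W_k\to\infty$ as $N\to\infty$. For large $N$, therefore,
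$$|\epsilon_k|\le\vartheta|k-\gamma|W_k\|\Delta u\|,\qquad|\Delta\dot h|\le\vartheta\gamma W_0\|\Delta u\|, \tag{D1}$$
with $\vartheta=\frac12$.

Equation (D1) gives Eqs. (C2) and (C3), with $g_k=|k-\gamma|$ and with $\gamma t$ replaced by $\int_0^t(\gamma+\nu)\,ds$. The construction of Sec. C 3 and the first paragraph of Sec. C 4, started at $t=0$, now apply. Limits pass through the equations by dominated convergence. The reduced vector field and the output are Lipschitz because $\sum_j\bar\rho_jW_{k+j}<\infty$.

In the explicit example, let $\nu_1>0$ be a Lipschitz constant of $\nu$ with $|J|\nu_1\le4$. The $h$-dependent part of row $k$ is $\nu(1-\bar m_1-\bar m_k+\bar m_{k+1})$. Hence
$$|\epsilon_k|\le\tfrac12\big(|\Delta m_1|+|\Delta m_{k+1}|\big)+2\nu_1|\Delta h|,\qquad|\Delta\dot h|\le\tfrac54|\Delta h|+\tfrac18|J||\Delta m_1|.$$
Choose $W_0=1/(4\nu_1)$, $(W_1,\dots,W_5)=(1,\,2.5,\,5.2,\,3,\,0.9)$ and $W_k=0.55$ for $k\ge6$. Then $1+W_{k+1}/2\le0.97\,|k-\frac72|\,W_k$ for all $k\ge1$, and $|\Delta\dot h|\le\frac{13}4W_0\|\Delta u\|$. Thus Eq. (D1) holds for $N=3$ with $\vartheta=0.97$. ∎
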